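# Gradient-free and projection-free convex optimization without leaving the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeroth-order Frank–Wolfe methods reach the constraint set only through a linear minimization oracle (LMO), yet their finite differences usually evaluate the objective outside that set. This paper determines the cost of convex optimization when every evaluation must be feasible. For any compact convex set in $\mathbb R^n$ and any convex function with range at most one on it, the proposed algorithm finds an $\epsilon$-optimal point with $\mathcal O(n\log(n/\epsilon))$ LMO calls. It needs no smoothness, no extension of the objective and no inscribed ball. The classical reduction between oracles uses $\tilde{\mathcal O}(n^2)$ calls. The algorithm accesses the objective through $\mathcal O(n\log(n/\epsilon))$ subgradients or $\mathcal O(n^2\log(n/\epsilon))$ exact values. For stochastic Lipschitz losses held by $N$ agents, it uses $\tilde{\mathcal O}(n+n/(N\epsilon^2))$ two-point queries per agent. We prove that $\Omega(n\log(1/\epsilon))$ LMO calls are necessary, even with randomization. We also prove that convexity is essential: quasiconvex objectives require $\Omega(n^2/\log n)$ calls.

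**Keywords:** Zeroth-order optimization, Projection-free method, Feasible queries, Oracle complexity, Distributed optimization

## 1 Introduction

Many distributed learning and control problems provide only sampled loss values, and have constraints over which linear minimization is much cheaper than projection. Hou, Zeng and Chen [13] treat this situation with a distributed stochastic zeroth-order Frank–Wolfe method, DSZO-FW. For smooth convex losses it uses $\mathcal O(n/\epsilon^2)$ function values and $\mathcal O(1/\epsilon^2)$ LMO calls per agent. They leave nonsmooth losses as future work.

Their formulation raises a more basic question. The losses in [13] are defined on the constraint set $\mathcal X$, but the gradient estimator evaluates them at $x\pm\rho e_j$. Such points can lie outside $\mathcal X$, and on a simplex they always do. Infeasible evaluations are unavailable when the loss comes from a physical experiment, or when it has no convex extension, as with the negative entropy. Moreover, an LMO certifies feasibility only for convex combinations of its earlier answers. How many LMO calls does it take to minimize a function that can be observed only there?

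Existing methods either leave $\mathcal X$ or make many calls. For nonsmooth objectives, $\mathcal O(1/\epsilon^2)$ LMO calls suffice if subgradients are available outside $\mathcal X$ [1, 24]. The scheme of [17, Sect. 2] has complexity logarithmic in $1/\epsilon$, and it queries an extension of the objective to an enclosing ball. Online Frank–Wolfe [12] stays feasible and uses $\mathcal O(1/\epsilon^4)$ calls. Projection-free bandit methods [9] also have polynomial dependence on $1/\epsilon$, and they require a known ball inside $\mathcal X$.

The classical route to high accuracy is a cutting-plane method in which separation is simulated by linear minimization [10, 15]. Each of its $\tilde{\mathcal O}(n)$ steps costs $\tilde{\mathcal O}(n)$ LMO calls. To our knowledge, $\tilde{\mathcal O}(n^2)$ is the best previous high-accuracy bound for general convex objectives with feasible queries. The familiar lower bound from sparsity [14] stops at $n$.

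This paper closes that gap. Table 1 compares the bounds, and the contributions are as follows.

- We give an algorithm with $\mathcal O(n\log(n/\epsilon))$ LMO calls and as many feasible subgradient queries. Thus an LMO is as useful as a separation oracle in the center-of-gravity method [16, 21], up to a logarithm.
- With the same number of LMO calls, the algorithm works from exact or stochastic function values. It solves the convex problem of [13] without smoothness and without infeasible queries. Its statistical cost is optimal up to logarithms and is divided among the agents.
- We prove an $\Omega(n\log(1/\epsilon))$ lower bound on LMO calls. With value queries, $n/2$ calls are needed even for linear objectives at constant accuracy.
- We show that the quadratic cost of the classical route is unavoidable, up to logarithms, for quasiconvex objectives.

**Table 1** Complexity of finding an $\epsilon$-optimal point of a convex problem

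| Reference | Objective | Feasible queries | Objective queries | LMO |
|---|---|---|---|---|
| DSZO-FW [13] | smooth | no | $\mathcal O(n/\epsilon^2)$ stochastic values per agent | $\mathcal O(1/\epsilon^2)$ |
| [2] | smooth | no | $\mathcal O(n/\epsilon^2)$ stochastic values | $\mathcal O(1/\epsilon)$ |
| [1, 24] | Lipschitz | no | $\mathcal O(1/\epsilon^2)$ subgradients | $\mathcal O(1/\epsilon^2)$ |
| [12] | Lipschitz | yes | $\mathcal O(1/\epsilon^4)$ subgradients | $\mathcal O(1/\epsilon^4)$ |
| Reductions [10, 15] | bounded | yes | $\tilde{\mathcal O}(n)$ subgradients or $\tilde{\mathcal O}(n^2)$ values | $\tilde{\mathcal O}(n^2)$ |
| **Theorem 2** | bounded | yes | $\tilde{\mathcal O}(n)$ subgradients or $\tilde{\mathcal O}(n^2)$ values | $\mathcal O(n\log(n/\epsilon))$ |
| **Theorem 3** | Lipschitz | yes | $\tilde{\mathcal O}(n+n/(N\epsilon^2))$ stochastic values per agent | $\mathcal O(n\log(n/\epsilon))$ |
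| **Theorem 4** | bounded | yes | unlimited | $\Omega(n\log(1/\epsilon))$ |

Section 2 describes the model and the algorithm. Section 3 states the upper bounds, Sect. 4 states the lower bounds, and Sect. 5 concludes. Proofs are in the Appendix.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a Euclidean ball, and $t_+=\max\{t,0\}$. The support function of a set $S$ is $\sigma_S(c)=\max_{w\in S}\langle c,w\rangle$, and $S^\circ$ is its polar. Affine functions on $\mathbb R^n$ are identified with their coefficient vectors in $\mathbb R^{n+1}$, and $dy$ is Lebesgue measure on them. The notation $\tilde{\mathcal O}$ hides logarithmic factors. Arithmetic is exact.

## 2 Problem statement and algorithm design

### 2.1 Problem statement

A network of $N$ agents seeks to solve

$$\min_{x\in\mathcal X}h(x),\qquad h(x):=\frac1N\sum_{i=1}^N\mathbb E\big[h_i(x,\xi^i)\big],\tag{1}$$

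where $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, and the losses are defined only on $\mathcal X$. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $h(x)\le\inf_{\mathcal X}h+\epsilon$.

The set is accessed through an **LMO**, which returns some minimizer over $\mathcal X$ of a given linear function. We consider three ways of accessing the objective.

- A first-order oracle (**FO**) returns $h(x)$ and a subgradient at a point $x$ in the relative interior of $\mathcal X$.
- A zeroth-order oracle (**ZO**) returns $h(x)$.
- The stochastic zeroth-order oracle (**SZO**) of agent $i$ receives two points $x,x'$, draws a fresh $\xi^i$, and returns $h_i(x,\xi^i)$ and $h_i(x',\xi^i)$.

An algorithm is **feasible** if each objective query, and the output, lies in the convex hull of the points returned so far by the LMO. No weaker rule guarantees membership in $\mathcal X$, because that hull is itself a constraint set consistent with all the answers.

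### 2.2 Algorithm design

Lemma 1 below finds the affine hull of $\mathcal X$ with $2n$ LMO calls. We work inside this affine hull, so we may assume that $\mathcal X$ has nonempty interior in $\mathbb R^n$ with $n\ge1$. The lemma also provides a hull $P_0$ of LMO answers, a point $x_0\in\operatorname{int}P_0$, and a parallelotope $Q_0\supseteq\mathcal X$.

Let $Q$ be a known convex body with $\mathcal X\subseteq Q\subseteq Q_0$, by default $Q_0$. Given a bound $V$ on the range of $h$, put

$$f=(h-h(x_0))/V.$$

The algorithm maintains:

- a hull $P$ of LMO answers;
- an iterate $x\in\operatorname{int}P$ and a weight $A\ge1$;
- an approximate upper bound $u$ on $f(x)$;
- a convex set $K\subseteq Q\times[-1,0]$ that localizes the epigraph of $f$.

Let $Y(P)$ be the cone of affine functions that are nonnegative on $P$. Progress is measured by

$$\Phi(P,x,A)=\int_{Y(P)}e^{-Ay(x)}\,dy,\qquad M(K,u)=\int_K(u-s)_+^n\,dw\,ds.\tag{2}$$

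Let $\pi$ and $\mu$ be the probability measures obtained by normalizing these two integrands.

The objective enters through approximate linearizations. An **$(\eta,\delta)$-model at $(x^+,\gamma)$** is a random affine function $\ell$ for which there is a possibly random affine function $\ell^*$ satisfying

$$\ell^*\le f\ \text{ on }\mathcal X,\qquad \ell^*(x^+)\ge f(x^+)-\gamma\eta,\tag{3}$$

$$\mathbb P\big[\,|\ell(w)-\ell^*(w)|>\eta\ \big|\ \text{past}\,\big]\le\delta\quad\text{for each }w\in Q.\tag{4}$$

---

**Algorithm 1** Feasible centroid method

**Input:** $\eta\in(0,1)$, $\delta\ge0$ and $T$. Set $P=P_0$, $x=x_0$, $A=1$, $u=0$ and $K=Q\times[-1,0]$.

Repeat $T$ times, stopping early if $M(K,u)=0$:

1. Let $(z,\zeta)$ be the centroid of $\mu$.
2. **If** $\pi\{y:y(z)\le0\}>1/8$, query the set.
   - Let $\bar y$ be the centroid of $\pi$ conditioned on $y(z)\le0$.
   - Call the LMO to obtain $v\in\operatorname{argmin}_{\mathcal X}\bar y$.
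   - Set $P\leftarrow\operatorname{conv}(P\cup\{v\})$ and $K\leftarrow K\cap\{(w,s):\bar y(w)\ge\bar y(v)\}$.
3. **Otherwise**, query the objective.
   - Let $m$ be the median of $y(z)$ under $\pi$, and set
   $$\alpha=\frac{\ln2}{m},\qquad\gamma=\frac{\alpha}{A+\alpha},\qquad x^+=(1-\gamma)x+\gamma z.\tag{5}$$
   - Obtain an $(\eta,\delta)$-model $\ell$ at $(x^+,\gamma)$.
   - If $\ell(z)>\zeta$, *cut*: set $K\leftarrow K\cap\{(w,s):s\ge\ell(w)\}$.
   - If $\ell(z)\le\zeta$, *move*: set $(x,u,A)\leftarrow\big(x^+,(1-\gamma)u+\gamma\zeta,A+\alpha\big)$.

**Output:** $x$.

---

The three steps have the following roles.

- Step 1 selects the point that a cutting-plane method would query. This point may be infeasible.
- Step 2 applies when many inequalities valid for $P$ exclude $z$. One LMO call then either refutes a constant share of those inequalities or proves that $z\notin\mathcal X$.
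- Step 3 applies when few of them exclude $z$. A partial step towards $z$ then stays in $P$. By convexity, the linearization at the new point either certifies descent or cuts off $(z,\zeta)$.

**Remark 1** The algorithm never has to decide whether $z\in\mathcal X$. That decision is what costs $\tilde{\mathcal O}(n)$ LMO calls per step in the classical reduction.

**Remark 2** Several ingredients are known. The function $\Phi$ is the characteristic function of a cone, whose logarithm is the universal barrier [11]. Querying between a feasible point and a candidate is the in-out heuristic of [3]. The weight $(u-s)^n$ follows Renegar [22], and the initialization is that of Betke and Henk [5]. The new elements are the dichotomy between Steps 2 and 3, the step (5), and the resulting decrease of $\Phi M$ in every iteration.

## 3 Assumptions and convergence analysis

### 3.1 Assumptions and facts

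**Assumption 1** The function $h$ is convex on $\mathcal X$, and $\sup_{\mathcal X}h-\inf_{\mathcal X}h\le V$ for a known $V>0$.

The next two assumptions are used only with the SZO.

**Assumption 2** Each $h_i(\cdot,\xi^i)$ is $G_i(\xi^i)$-Lipschitz on $\mathcal X$, with $\mathbb E[G_i(\xi^i)^2]\le G^2$. The diameter of $\mathcal X$ is at most $D$. Both $G$ and $D$ are known.

**Assumption 3** The network is undirected and connected, with diameter $\Delta$.

Under Assumption 2 we take $V=GD$. The smoothness and variance conditions of [13] imply that a finite $G$ exists. The individual losses need not be convex.

**Fact 1** (see [18, Sect. 5]) *For a log-concave probability density, every closed halfspace containing the centroid has mass at least $1/e$. Every nonzero linear functional has a continuous, log-concave distribution function.*

**Fact 2** *For every polytope $P$, point $x$ and $A>0$,*

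$$\Phi(P,x,A)=A^{-n-1}\int_{\mathbb R^n}e^{-\sigma_{P-x}(c)}\,dc.\tag{6}$$

*This quantity is finite if and only if $x\in\operatorname{int}P$.*

*Proof* Write $y(w)=t-\langle c,w-x\rangle$. Then $y\in Y(P)$ means $t\ge\sigma_{P-x}(c)$. Integrating over $t$ and rescaling $c$ gives (6). If $x\in\operatorname{int}P$, then $\sigma_{P-x}$ grows linearly in every direction. Otherwise it is nonpositive on a ray. It is then bounded above on a tube around that ray, so the integral diverges. □

### 3.2 Convergence analysis

The first lemma supplies the starting data. Its proof is in Appendix 1.1.

**Lemma 1** *With $2n$ LMO calls one can find the affine hull of $\mathcal X$. Within it, one also obtains a hull $P_0$ of LMO answers, a point $x_0\in\operatorname{int}P_0$, and a parallelotope $Q_0\supseteq\mathcal X$ such that*

$$\operatorname{vol}Q_0\le n^n\operatorname{vol}\mathcal X,\qquad \Phi(P,x,A)\ge A^{-n-1}(2n)^{-n}\Phi(P_0,x_0,1).\tag{7}$$

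*Here $n$ denotes the dimension of the affine hull. The second bound holds for every polytope $P\subseteq\mathcal X$, every $x\in P$ and every $A>0$.*

The next lemma is the key to feasibility. Lemmas 2–4 are proved in Appendix 1.2.

**Lemma 2** *Let $x\in\operatorname{int}P$, and suppose that $\pi\{y:y(z)\le0\}\le1/8$. Then the quantities in (5) satisfy $0<\gamma\le2/3$ and*

$$\Phi(P,x^+,A+\alpha)\le\tfrac78\,\Phi(P,x,A).$$

*In particular, $x^+\in\operatorname{int}P$.*

**Lemma 3** *Neither $\Phi$ nor $M$ increases during Algorithm 1. Each iteration multiplies $\Phi M$ by at most $1-1/(8e)$.*

Part of the decrease of $\Phi$ comes from the growth of $A$. The following lemma ties this growth to a decrease of the objective.

**Lemma 4** *In Step 1, $\zeta\le u$ and $\zeta\le(u+s)/2$ for every $(w,s)\in K$.*

These lemmas give the main convergence result, proved in Appendix 1.3.

**Theorem 1** *Let Assumption 1 hold, and let $0<\epsilon\le V$. Choose*

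$$\eta=\frac{\epsilon}{6V},\qquad T=\Big\lceil200\,n\ln\frac{2n}{\eta}\Big\rceil.\tag{8}$$

*Then Algorithm 1, with its initialization, makes at most $2n+T$ LMO calls. It requests at most $T$ models, each at an interior point of the current hull. Its output lies in that hull and is $\epsilon$-optimal with probability at least $1-3T\delta$.*

It remains to build models from feasible queries. The next two theorems do so, with $T=\mathcal O(n\log(2nV/\epsilon))$ as in (8). Their proofs are in Appendices 1.4 and 1.5.

**Theorem 2** (Exact oracles) *Under Assumption 1, there are feasible algorithms that find an $\epsilon$-optimal point with at most $2n+T$ LMO calls and*

*(a) at most $T+1$ FO calls, deterministically; or*

*(b) at most $(n+1)T+1$ ZO calls, with probability at least $1-\beta$ for any prescribed $\beta\in(0,1)$.*

**Theorem 3** (Distributed stochastic oracle) *Let Assumptions 1–3 hold with $V=GD$, and let $\beta\in(0,1)$. There is a feasible algorithm that finds an $\epsilon$-optimal point with probability at least $1-\beta$. It uses at most $2n+T$ LMO calls in the whole network, $\mathcal O(\Delta T)$ communication rounds, and*

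$$\mathcal O\Big(T+\frac{TG^2D^2}{N\epsilon^2}\log\frac T\beta\Big)$$

*SZO calls per agent.*

**Remark 3** Even when $\mathcal X$ is known, $\Omega(n\log(V/\epsilon))$ FO calls are necessary [7, 20]. Likewise, $\Omega(nG^2D^2/\epsilon^2)$ two-point calls are necessary in total once $\epsilon/(GD)$ is below an absolute constant [8, Proposition 1]. The restriction to an LMO and feasible queries therefore costs only logarithmic factors in the FO count and in the statistical term of Theorem 3.

Exact centroids are expensive to compute, but sampled approximations suffice, as in [4]. Appendix 1.6 proves the following statement.

**Proposition 1** *Algorithm 1 has a randomized version that uses $\operatorname{poly}(n,\log(V/\epsilon),1/\beta)$ arithmetic operations, apart from LMO calls and the construction of models. Theorem 1 holds for it with $850$ in place of $200$ and an additional failure probability $\beta$.*

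## 4 Lower bounds

The algorithms in this section may be randomized and may query the objective as often as they wish. Only LMO calls are counted. The proofs are in Appendices 1.7 and 1.8.

### 4.1 Convex objectives

**Theorem 4** *Let $n\ge3$. Consider feasible algorithms that make at most $T$ LMO calls and succeed with probability at least $1/2$ on every instance.*

*(a) Suppose that the objective is accessed through its values. Error below $1$ requires $T\ge n/2$, even for noiseless linear objectives with $G=1$ and $D=\sqrt2$.*

*(b) There is a fixed convex objective, known to the algorithm, and a family of sets on which it takes values in $[0,3]$, such that error at most $\epsilon<1/2$ requires*

$$T\ge\frac{\lfloor n/3\rfloor}{10}\log_{27}\frac1{2\epsilon}.$$

Part (a) shows that the dimension-free LMO bounds of [2, 13] depend on evaluations outside the certified hull. Part (b) and Theorem 2 show that, for bounded convex objectives and $\epsilon\le1/n$, the LMO complexity is $\Theta(n\log(1/\epsilon))$.

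### 4.2 Quasiconvex objectives

Classical cutting-plane methods use only hyperplanes that separate a query from the better points. They therefore handle quasiconvex objectives at no extra cost. This is no longer true when the set is given by an LMO.

**Theorem 5** *For all large $n$, there are a polytope $\mathcal X\subset\mathbb R^n$ and a distribution of quasiconvex functions on it with the following properties. The set of minimizers always contains a translate of $\mathcal X/n$. Every feasible algorithm that finds a minimizer with probability at least $1/2$ needs $\Omega(n^2/\log n)$ LMO calls. This holds even if each non-optimal query also returns a hyperplane separating it from all better points.*

With a separation oracle for $\mathcal X$, the center-of-gravity method solves these instances in $\mathcal O(n\log n)$ steps. Thus Theorem 2 cannot be obtained by a cheaper simulation of a method that uses only level sets.

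## 5 Conclusions

A near-linear number of linear minimizations is necessary and sufficient to minimize a convex function from feasible evaluations. The same count holds for subgradients, exact values and distributed stochastic values, and it requires no smoothness.

The results concern oracle complexity, and we make no claim of practical speed. The finite-difference radius can be very small, and the distributed version aggregates over a spanning tree instead of using gossip. Nonconvex stationarity is not treated. It remains open whether the additive $n\log n$ term in the LMO bound can be removed for bounded convex objectives.

## Appendix

### 1.1 Proof of Lemma 1

For $i=1,\dots,n$, choose $c_i\ne0$ orthogonal to the previously constructed vectors $q_1,\dots,q_{i-1}$. Two LMO calls give a maximizer $v_i^+$ and a minimizer $v_i^-$ of $\langle c_i,\cdot\rangle$ on $\mathcal X$. If $\langle c_i,v_i^+-v_i^-\rangle>0$, set $q_i=v_i^+-v_i^-$. Otherwise set $q_i=c_i$.

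In both cases $\langle c_i,q_i\rangle>0$, so the $q_i$ form a basis. Vectors of the first kind are parallel to the affine hull of $\mathcal X$, and vectors of the second kind are orthogonal to it. Hence those of the first kind form a basis of its direction space. If there are none, $\mathcal X$ is a point and the problem is solved. Otherwise discard the other indices, restrict to the affine hull, and call its dimension $n$.

Define

$$P_0=\operatorname{conv}\{v_i^\pm\},\qquad x_0=\frac1{2n}\sum_i(v_i^++v_i^-),$$

$$Q_0=\{w:\langle c_i,v_i^-\rangle\le\langle c_i,w\rangle\le\langle c_i,v_i^+\rangle\text{ for all }i\}.$$

Let $\omega=|\det(q_1,\dots,q_n)|$. The matrix $(\langle c_i,q_j\rangle)$ is triangular, so

$$\operatorname{vol}Q_0=\frac{\prod_i\langle c_i,q_i\rangle}{|\det(c_1,\dots,c_n)|}=\omega.$$

The hull $P_0$ contains

$$\frac1n\sum_i[v_i^-,v_i^+]=x_0+\frac1{2n}\sum_i[-q_i,q_i],$$

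which has volume $n^{-n}\omega$. This gives the first bound in (7). It also gives $\sigma_{P_0-x_0}(c)\ge\frac1{2n}\sum_i|\langle c,q_i\rangle|$, so (6) yields $\Phi(P_0,x_0,1)\le(4n)^n/\omega$.

Let $b_1,\dots,b_n$ be the edge vectors of $Q_0$. Since $P-x\subseteq Q_0-Q_0$, we have $\sigma_{P-x}(c)\le\sum_i|\langle c,b_i\rangle|$. Therefore $\Phi(P,x,A)\ge A^{-n-1}2^n/\omega$, and the second bound follows. □

### 1.2 Proofs of Lemmas 2–4

*Proof of Lemma 2* Let $R=y(z)$ with $y\sim\pi$, and let $F$ be its distribution function. Since $F(0)\le1/8$ and $F(m)=1/2$, we have $m>0$. For $\lambda\ge0$, log-concavity gives $F(0)^{1+\lambda}\ge F(m)^\lambda F(-\lambda m)$. Hence $F(-\lambda m)\le4^{-\lambda}/8$, and

$$\mathbb E\big(2^{-R/m}-1\big)_+=\int_0^\infty(\ln2)\,2^\lambda F(-\lambda m)\,d\lambda\le\frac18.$$

Since $R\ge m$ with probability $1/2$, we also have $\mathbb E\min\{2^{-R/m},1\}\le3/4$. Every affine $y$ satisfies $(A+\alpha)y(x^+)=Ay(x)+\alpha y(z)$. Therefore

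$$\frac{\Phi(P,x^+,A+\alpha)}{\Phi(P,x,A)}=\mathbb E\,e^{-\alpha R}=\mathbb E\,2^{-R/m}\le\frac78.$$

Fact 2 now gives $x^+\in\operatorname{int}P$.

Adding the constant $m$ to $y$ maps $Y(P)\cap\{y(z)>0\}$ into $Y(P)\cap\{y(z)>m\}$. This translation multiplies the density by $e^{-Am}$, so $\frac12\ge\frac78e^{-Am}$. Thus $Am\ge\ln(7/4)\ge\frac12\ln2$. It follows that $\alpha\le2A$ and $\gamma\le2/3$. □

*Proof of Lemma 3* Enlarging $P$ shrinks $Y(P)$, and moves decrease $\Phi$ by Lemma 2. The set $K$ only shrinks. The level $u$ never increases, because $\mu$ is supported on $s\le u$. Hence neither factor increases. There are four cases.

- *Step 2 with $\bar y(v)\le0$.* Up to a null set, the halfspace $\{y:y(v)\le0\}$ is removed from $Y(P)$. It contains $\bar y$. Fact 1, applied to the conditioned measure, shows that its $\pi$-mass is at least $1/(8e)$.
- *Step 2 with $\bar y(v)>0$.* Since $\bar y(z)\le0$, the new constraint on $K$ excludes $(z,\zeta)$. By Fact 1, $M$ is multiplied by at most $1-1/e$.
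- *A cut in Step 3.* The new constraint again excludes $(z,\zeta)$, with the same effect.
- *A move in Step 3.* By Lemma 2, $\Phi$ is multiplied by at most $7/8$. □

*Proof of Lemma 4* The bound $\zeta\le u$ was noted above. Let $H=u-\min\{s:(w,s)\in K\}$, which is positive because $M>0$. For $t\in[0,H]$, define

$$r(t)=\operatorname{vol}\{w:(w,u-t)\in K\}^{1/n}.$$

These slices are nonempty, since $K$ is closed under increasing $s$ up to $0$. By the Brunn–Minkowski inequality, $r$ is concave and nonnegative. Hence $r(t)/(H-t)$ is nondecreasing on $[0,H)$.

Under $\mu$, the variable $t=u-s$ has density proportional to

$$t^n(H-t)^n\Big(\frac{r(t)}{H-t}\Big)^n.$$

This is a function symmetric about $H/2$ multiplied by a nondecreasing function. Pairing $t$ with $H-t$ shows that its mean $u-\zeta$ is at least $H/2$. □

### 1.3 Proof of Theorem 1

The call counts follow from Lemma 1 and the definition of the algorithm. The statements about the hull follow from Lemma 2. It remains to prove accuracy.

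*The good event.* Let $f_*=\inf_{\mathcal X}f\ge-1$. Fix $x^\circ\in\mathcal X$ with $f(x^\circ)\le f_*+\eta$, and let $W_0=(1-\eta)x^\circ+\eta\mathcal X$. Convexity and Assumption 1 give $f\le f_*+2\eta$ on $W_0$.

Let $W$ be the set of $w\in W_0$ such that $\ell(w)\le f(w)+\eta$ for every model obtained during the run. By (3), (4) and Fubini's theorem,

$$\mathbb E\operatorname{vol}(W_0\setminus W)\le T\delta\operatorname{vol}W_0.$$

Each centroid $z$ lies in $Q$ and is determined before its model is drawn. Markov's inequality and a union bound therefore show that, with probability at least $1-3T\delta$,

$$\operatorname{vol}W\ge\tfrac12\eta^n\operatorname{vol}\mathcal X,\qquad \ell^*(z)\le\ell(z)+\eta\ \text{ in every Step 3}.\tag{9}$$

Assume (9) from now on.

*The level bounds the objective.* We claim that $f(x)\le u+2\eta$ throughout. This holds initially. At a move, (3), (9) and $\ell(z)\le\zeta$ give

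$$f(x^+)\le(1-\gamma)\ell^*(x)+\gamma\ell^*(z)+\gamma\eta\le(1-\gamma)(u+2\eta)+\gamma(\zeta+2\eta),$$

which preserves the claim.

Put $\bar f=f_*+3\eta$. It suffices to show that the final level is below $\bar f+\eta$, since then $f(x)\le f_*+6\eta$. Suppose instead that $u\ge\bar f+\eta$ at the end, and hence throughout the run.

*A lower bound on $M$.* The constraints added in Step 2 hold on all of $\mathcal X\times\mathbb R$. Those added in Step 3 hold on $W\times[\bar f,0]$. Thus $K$ always contains $W\times[\bar f,0]$, and

$$M\ge\frac{\eta^{n+1}\operatorname{vol}W}{n+1}.$$

In particular, the algorithm does not stop early. The initial value is $M_0=\operatorname{vol}Q/(n+1)$, so (7) and (9) give

$$M/M_0\ge\tfrac12\eta^{2n+1}n^{-n}.\tag{10}$$

*A lower bound on $\Phi$.* Lemma 4 gives $\zeta\le(u+\bar f)/2$. A move therefore multiplies $u-\bar f$ by at most $1-\gamma/2$. It multiplies $A$ by $1/(1-\gamma)$.

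On $[0,2/3]$ we have $1-\gamma/2\le(1-\gamma)^{1/3}$, because the right side is concave and the inequality holds at both endpoints. Hence $A^{1/3}(u-\bar f)$ never increases. Its initial value is at most $1$, so $A\le\eta^{-3}$. Writing $\Phi_0=\Phi(P_0,x_0,1)$, we obtain from (7) that

$$\Phi/\Phi_0\ge\eta^{3n+3}(2n)^{-n}.\tag{11}$$

*Conclusion.* Lemma 3, (10) and (11) imply

$$e^{-T/(8e)}\ge\tfrac12\eta^{5n+4}(2n^2)^{-n}\ge\Big(\frac{\eta}{2n}\Big)^{9n}.$$

Since $72e<200$, this contradicts (8). □

### 1.4 Proof of Theorem 2

One call gives $h(x_0)$, after which queries to $h$ can be converted into queries to $f$.

(a) The linearization of $f$ at $x^+$ satisfies (3) and (4) with $\ell=\ell^*$ and $\delta=0$.

(b) Set $\delta=\beta/(3T)$. Following [15], we take finite differences at a random point. Choose $r>0$ with $B(x^+,2r)\subseteq P$. Since $f$ has range at most one, its subgradients on $B(x^+,r)$ have norm at most $1/r$. Set

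$$\rho=\frac{\gamma\eta r}{2\sqrt n},\qquad \tau=\min\Big\{\rho,\frac{\delta\eta\rho r}{n\operatorname{diam}Q}\Big\}.$$

Draw $p$ uniformly from $x^++[-\rho,\rho]^n$. The points $p$ and $p\pm\tau e_j$ all lie in $B(x^+,r)$. Using $n+1$ values, form

$$\psi_j(p)=\frac{f(p+\tau e_j)-f(p)}{\tau},\qquad \ell(w)=f(p)+\sum_j\psi_j(p)(w_j-p_j).$$

Almost surely $f$ is differentiable at $p$. Its linearization $\ell^*$ at $p$ satisfies (3), because $f(x^+)-\ell^*(x^+)\le2\sqrt n\rho/r=\gamma\eta$.

Convexity gives $\psi_j(p-\tau e_j)\le\partial_jf(p)\le\psi_j(p)$. When $\psi_j(p)-\psi_j(p-\tau e_j)$ is integrated over $p_j$, everything cancels except integrals over two intervals of length $\tau$. Since $|\psi_j|\le1/r$, we get

$$\mathbb E|\psi_j(p)-\partial_jf(p)|\le\frac{\tau}{\rho r}.$$

Thus $\mathbb E|\ell(w)-\ell^*(w)|\le\delta\eta$ for every $w\in Q$. Markov's inequality gives (4), and Theorem 1 applies. □

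### 1.5 Proof of Theorem 3

We use a clipped version of the two-point estimator analyzed in [23]. Condition (4) asks for accuracy in only one direction at a time, so the batch size need not be proportional to $n$. This way of using isotropic noise in a cutting-plane method appears in [19].

Take $Q=Q_0\cap B(x_0,D)$ and $\delta=\beta/(3T)$. Given $(x^+,\gamma)$, choose $0<\rho\le\gamma\eta D/4$ with $B(x^+,\rho)\subseteq P$. Agent $i$ draws $U$ uniformly from the unit sphere and makes two independent SZO calls to obtain

$$S_1=\frac{h_i(x^+,\xi)-h_i(x_0,\xi)}{GD},\qquad S_2=\frac{\sqrt n\,\big(h_i(x^++\rho U,\xi')-h_i(x^+-\rho U,\xi')\big)}{2\rho G}.$$

All four query points lie in $P$. Put $Z_1=1$ and $Z_2=\sqrt n\langle U,w-x^+\rangle/D$. Let $[\cdot]_L$ denote clipping to $[-L,L]$. Each agent repeats the experiment $b$ times, and $\ell$ is the average of the $Nb$ affine functions

$$w\mapsto[S_1]_LZ_1+[S_2]_LZ_2.$$

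*The mean without clipping.* Let $p$ be uniform in $B(x^+,\rho)$. By the divergence theorem, the unclipped average has expectation

$$\bar\ell(w)=f(x^+)+\langle\mathbb E\nabla f(p),w-x^+\rangle.$$

The function $f$ is convex and $(1/D)$-Lipschitz. Hence, for $w\in\mathcal X$,

$$f(w)\ge f(p)+\langle\nabla f(p),w-p\rangle\ge f(x^+)+\langle\nabla f(p),w-x^+\rangle-2\rho/D.$$

Therefore $\ell^*=\bar\ell-2\rho/D$ satisfies (3), and $|\ell^*-\bar\ell|\le\eta/2$.

*Moments.* Fix $w\in Q$, so that $\|w-x^+\|\le2D$. The moments of a coordinate on the sphere give

$$\mathbb EZ_2^{2k}\le4^k(2k-1)!!\le4^k(k!)^2.$$

A $\Lambda$-Lipschitz function $g$ on the sphere satisfies $(\mathbb E(g-\mathbb Eg)^4)^{1/2}\le C_0\Lambda^2/n$ for an absolute constant $C_0\ge1$ [23]. Given $\xi'$, the variable $S_2$ is odd in $U$ and has Lipschitz constant $\sqrt n\,G_i(\xi')/G$. Applying Cauchy–Schwarz conditionally on $\xi'$, and then Assumption 2, gives

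$$\mathbb E\big[S_j^2|Z_j|^k\big]\le C_02^kk!\qquad(k\ge1)\tag{12}$$

for $j=2$. For $j=1$ it follows from $\mathbb ES_1^2\le1$.

*Bias and deviation.* Set $L=16C_0/\eta$. Since $|S-[S]_L|\le S^2/L$, (12) bounds the clipping bias of each of the two terms by $\eta/8$. For $k\ge2$ it also gives

$$\mathbb E\big|[S_j]_LZ_j\big|^k\le4C_0\,k!\,(2L)^{k-2}.$$

By Bernstein's inequality [6, Theorem 2.10], except with probability $2e^{-t}$, an average of $Nb$ independent variables with these moments is within

$$\sqrt{\frac{16C_0t}{Nb}}+\frac{2Lt}{Nb}$$

of its mean. Choose $t=\ln(4/\delta)$ and $b=\lceil Ct/(N\eta^2)\rceil$, with a sufficiently large absolute constant $C$. Both deviations are then at most $\eta/8$ with probability at least $1-\delta$. On this event $|\ell(w)-\ell^*(w)|\le\eta$, which proves (4).

*Costs.* One agent, the root of a breadth-first spanning tree, runs Algorithm 1 and calls the LMO. It first broadcasts $x_0$ and the affine hull. For each model, it broadcasts $(x^+,\rho)$ and collects the sum of the agents' affine functions. This takes at most $2\Delta$ rounds, with messages of $n+1$ numbers. Each agent makes at most $2bT$ SZO calls. Theorem 1 completes the proof. □

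### 1.6 Proof of Proposition 1

Call a point *central* for a probability measure if every closed halfspace containing it has mass at least $1/4$. Relax Algorithm 1 as follows.

- In Step 1, take any central point in the support of $\mu$ with $u-\zeta\ge H/3$, where $H$ is as in the proof of Lemma 4.
- Allow Step 2 whenever $\pi\{y(z)\le0\}\ge1/16$, using any central point of the conditioned measure with $\bar y(z)\le0$.
- Allow Step 3 whenever $\pi\{y(z)\le0\}\le1/8$, using any $m$ with $F(m)\in[1/2,9/16]$.

The proof of Lemma 2 now gives the factor $29/32$, and that of Lemma 3 gives $63/64$. In Appendix 1.3, the inequality $1-\gamma/3\le(1-\gamma)^{1/5}$ on $[0,2/3]$ gives $A\le\eta^{-5}$. The final inequality becomes $e^{-T/64}\ge(\eta/(2n))^{13n}$, so the constant $850$ suffices.

On the event (9), we may also stop as soon as $A>\eta^{-5}$ or

$$\frac{M}{\operatorname{vol}Q_0}<\nu:=\frac{\eta^{2n+1}n^{-n}}{2(n+1)},$$

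because either condition implies $u<\bar f+\eta$.

Use coordinates in which $Q_0$ is a unit cube. The measure $\mu$ is a marginal of the uniform measure on the convex body

$$\{(w,s,t):(w,s)\in K,\ s\le u,\ t\in[0,u-s]^n\}.$$

This body lies in a unit cube and has volume $M$. In time $\operatorname{poly}(n,T,\log(1/\nu))$, the shallow-cut ellipsoid method [10] either certifies that $M<\nu$ or rounds the body to a polynomial aspect ratio.

A sample from $\pi$ is $y(w)=t(1-\langle c,w-x\rangle)$, where $At$ has the Gamma$(n+1)$ law and $c$ is independent and uniform on $(P-x)^\circ$. This polar contains the unit $\ell_1$-ball. The integral in (6) equals $n!\operatorname{vol}(P-x)^\circ$, and $\Phi\le\Phi_0\le(4n)^n$. Hence the volume of the polar is at most $\Lambda=(3\eta^{-5})^{n+1}(2n)^n$ times that of the $\ell_1$-ball.

Taking pyramids over the coordinate sections of that ball shows that the polar lies in $[-2\Lambda,2\Lambda]^n$. Thus it too can be rounded in polynomial time. The same bound holds at $x^+$, since $A+\alpha\le3\eta^{-5}$. It supplies an explicit ball around $x^+$ inside $P$.

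Rounded convex bodies can be sampled to inverse-polynomial total variation error in polynomial time [18]. An isotropic log-concave density on the line is bounded by $1$ [18, Lemma 5.5]. By Fact 1, any point within $1/10$ of the centroid, in isotropic coordinates, is therefore central.

By Chebyshev's inequality, the mean of $\operatorname{poly}(n,T/\beta)$ samples is such a point except with probability $\beta/(10T)$. The conditioned measure is sampled by rejection. Hoeffding's inequality handles the condition on $\zeta$, the choice between Steps 2 and 3, and the quantile $m$. A union bound over the iterations completes the proof. □

### 1.7 Proof of Theorem 4

(a) Let $\mathcal X=\operatorname{conv}\{e_1,\dots,e_n\}$, with an LMO that returns vertices by a fixed rule. Let $h(x)=-x_J$, where $J$ is uniform on $\{1,\dots,n\}$.

Fix the random seed, and run the algorithm with all values answered by zero. It receives at most $T$ vertices. If $e_J$ is not among them, the true run is identical and its output has error $1$. The success probability is thus at most $T/n$.

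(b) As in the lower bounds of [7, 20], we hide bits that the oracle reveals at a constant expected rate. Put $m=\lfloor n/3\rfloor$. Write points of $\mathbb R^{3m}$ as $(\lambda_i,w_i)_{i\le m}$, with $\lambda_i\in\mathbb R$ and $w_i\in\mathbb R^2$. Define

$$h(x)=\sum_{i=1}^m\big(|\lambda_i-1/m|+\|w_i\|_1\big),$$

$$B_0=\frac19\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad B_1=\frac19\begin{pmatrix}1&-2\\0&1\end{pmatrix}.$$

Draw independent uniform bits $\theta_{i,j}$ for $i\le m$ and $j\ge1$. Let $R_{i,j}=B_{\theta_{i,1}}\cdots B_{\theta_{i,j}}$, with $R_{i,0}=I$. The two *level-$j$ points of block $i$* have $\lambda_i=1$, have $w_i$ equal to a column of $R_{i,j}$, and vanish in all other blocks. Let $\mathcal X$ be the closed convex hull of all these points.

Both matrices have $\ell_1$ operator norm $1/3$. Hence $0\le h\le3$ on $\mathcal X$. The columns of $R_{i,j}$ tend to zero, so $\min_{\mathcal X}h=0$.

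*Simulating the LMO.* Suppose that $j_i$ bits of block $i$ have been revealed. Its points of level at most $j_i$ are *known*. The four points given by the columns of $R_{i,j_i}B_0$ and $R_{i,j_i}B_1$ are its *candidates*.

The hull of the four columns of $B_0$ and $B_1$ contains $\pm e_1/9$ and $\pm e_2/9$. Every product of at least two of these matrices has columns of $\ell_1$-norm at most $1/9$. Therefore, whatever the hidden bits are, all deeper points of a block lie in the hull of its candidates.

To answer a query, minimize it over all known points and candidates. If a known point attains the minimum, return it. This is a valid LMO answer by the preceding paragraph. Otherwise choose a minimizing candidate, reveal the next bit of its block, and repeat.

With conditional probability at least $1/2$, the chosen candidate becomes known. It is then still a minimizer, so the search ends. Each call therefore reveals at most two bits in expectation. The objective is fixed, so its values reveal nothing.

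By Markov's inequality, $\sum_ij_i\le5T$ with probability at least $3/5$. On this event, at least $m/2$ blocks have $j_i\le10T/m$.

*Error in the known hull.* The matrices $B_0^{-1}$ and $B_1^{-1}$ are nonnegative, with column sums in $[9,27]$. Hence the row vector $a_i=(1,1)R_{i,j_i}^{-1}$ has entries in $[0,27^{j_i}]$. Its product with any column of $R_{i,j}$, for $j\le j_i$, is at least $1$.

Every point in the hull of the known points thus satisfies $\lambda_i\le a_iw_i\le27^{j_i}\|w_i\|_1$. Consequently,

$$|\lambda_i-1/m|+\|w_i\|_1\ge27^{-j_i}/m.$$

With probability at least $3/5$, the output therefore has error at least $\frac12\,27^{-10T/m}$. Success with probability $1/2$ forces this number to be at most $\epsilon$. □

### 1.8 Proof of Theorem 5

Let $m=\lfloor n/2\rfloor$, $b=\lceil128\ln n\rceil$ and $J=\lfloor m/b\rfloor$. Let $\mathcal X$ consist of the points $(w_1,\dots,w_J,\lambda)$, where $w_j\in[-1,1]^b$ and $\lambda$ is in the probability simplex of $\mathbb R^m$. The LMO returns vertices by a fixed rule.

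Draw independent uniform vectors $\theta_j\in\{-1,1\}^b$, and define

$$S_0=\{x\in\mathcal X:\lambda_i\le2/m\text{ for all }i\},\qquad S_j=S_{j-1}\cap\{\langle\theta_j,w_j\rangle\ge b/2\}.$$

The function $h(x)=-\#\{j\in\{0,\dots,J\}:x\in S_j\}$ is quasiconvex, and its set of minimizers is $S_J$. This set contains $(1-1/n)x^\circ+\mathcal X/n$, where $x^\circ=(\theta_1,\dots,\theta_J,\mathbf 1/m)$. At a non-optimal query, the oracle returns $h(x)$ and the first violated inequality in the list defining $S_J$.

We may assume that the algorithm makes $T\le n^2$ LMO calls. For $1\le j\le J+1$, let $t_j$ be the first call after which the hull meets $S_{j-1}$, or $\infty$ if there is none. Until then, all objective queries lie outside $S_{j-1}$. For $j\le J$, the vertices returned up to and including call $\min\{t_j,T\}$ therefore depend only on the seed and on $\theta_1,\dots,\theta_{j-1}$.

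By Hoeffding's inequality, each such vertex satisfies $\langle\theta_j,w_j\rangle\le b/4$, except with probability $e^{-b/32}\le n^{-4}$. With probability at least $1-1/n$, this holds for all these vertices and all $j$.

On this event, write a point of $S_j$ as a convex combination of returned vertices. Let $q$ be the total weight of those returned after call $t_j$. Then

$$b/2\le qb+(1-q)b/4,$$

so $q\ge1/3$. Each vertex has a unit vector as its $\lambda$-part, and so has weight at most $2/m$. Hence $t_{j+1}\ge t_j+m/6$. Reaching $S_J$ requires at least $Jm/6=\Omega(n^2/\log n)$ calls. □
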